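# Diameter-Free Individual Regret Takes Θ(√log T) Communication Rounds with a Shared Seed, and Θ(log T / log log T) Without One

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ agents on a connected graph who face the same stochastic bandit, with $A$ actions and horizon $T$. Barnea, Lancewicki and Mansour showed that every agent's regret can be made independent of the diameter while each agent sends messages in only $O(\log T)$ timesteps. We determine how far this count can be reduced, in the worst case over $A$.

For deterministic and private-coin algorithms the answer is $\Theta(\log T/\log\log T)$, and the lower bound already holds with two actions. If the agents share a random seed, the answer drops to $\Theta(\sqrt{\log T})$. Both upper bounds hold on every connected graph, with individual regret $O(\sqrt{AT\log T/m}+A\log T)$. The lower bounds allow unbounded messages, adaptive timing, and regret larger by any fixed power of $A\log T$. As a by-product, individual regret provably needs more communication than average regret.

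## 1 Introduction

In cooperative stochastic bandits, agents at the vertices of a graph choose among the same actions and pass information along edges, one hop per timestep. Pooling all observations speeds up learning by a factor of $m$. Waiting for them to cross the graph, however, adds its diameter $D$ to the regret.

Barnea, Lancewicki and Mansour [1] proved that this additive $D$ can be avoided for every agent at once, even with little communication. In their deterministic algorithm `Coop-SE-Comm-Cost`, each agent sends messages in $O(\log T)$ timesteps and has regret

$$O\big(\sqrt{AT\log A\log T/m}+A\log A\log T\big).$$

They give no lower bound on communication. This paper supplies such bounds, together with matching algorithms.

### 1.1 Graph diameter and communication rounds

Call the number of timesteps in which an agent may send messages its *budget*. If an additive $D$ is acceptable, batching gives near-minimax regret with budget $O(\log\log T)$ [5, 9]. Anything beyond that is the price of removing the diameter.

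On a long path, an agent with regret $R$ must learn about a gap $\Delta$ by time roughly $R/\Delta$, long before its own samples reveal it. So every scale of $\Delta$ has to be tested by a group of agents, and there are about $\log T$ scales.

This does not force any one agent to speak often. Different groups can test different scales, and a group that finds nothing new can convey this by staying silent. We show that the value of these two devices depends on whether the agents share randomness.

### 1.2 Key contributions

Call an algorithm *diameter-free* if, for some constant $\kappa$, its individual regret is $O\big((A\log T)^\kappa(1+\sqrt{T/m})\big)$ on every connected graph.

- **Private coins.** Regret $R$ on a path of $T$ agents requires a budget of order $\log T/\log R$, even for $A=2$ (Theorem 3). A deterministic algorithm matches this for every $R\ge A\log T$, up to an additive $\log\log T$ (Theorem 1). So the budget of [1] can be improved by a factor of $\log\log T$, and no more.
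- **Shared seed.** Our algorithm `Quiet-SE` attains the minimax guarantee above, without its $\log A$ factors, with budget $O(\sqrt{\log T})$ (Theorem 2). This budget is optimal (Theorem 4).
- **Individual versus average regret.** For $A=2$, a deterministic algorithm has diameter-free *average* regret with budget $O(\sqrt{\log T})$ (Corollary 1). By Theorem 3, this is impossible for individual regret.

**Table 1.** The optimal budget of a diameter-free algorithm. The previous bound was $O(\log T)$ [1].

| | Private coins | Shared seed |
|---|---|---|
| Worst case over $A$ | $\Theta(\log T/\log\log T)$ | $\Theta(\sqrt{\log T})$ |
| Worst case over $A$, budget in expectation | $\Theta(\log T/\log\log T)$ | $\Theta(\sqrt{\log T})$ |
| $\sqrt{\log T}\le A\le\mathrm{polylog}\,T$ | $\Theta(\log T/\log\log T)$ | $\Theta(\sqrt{\log T/\log\log T})$ |

### 1.3 Relation to prior algorithms

From [1] we take the idea of running Successive Elimination [4] on growing pieces of a spanning tree. We form the pieces using the long-path decomposition [3], and we finish with a standard batching schedule [5, 9].

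Letting some agents explore while the rest are told only about changes is the leader–follower idea of [11]. Drawing randomness once, so that the preferred action rarely changes, is familiar from [6]. The new points in `Quiet-SE` are a silence rule that stays correct when regions with different data merge, and a recursive random choice of explorers.

### 1.4 Related work

**Few messages.** Event-triggered protocols appear in [8, 13], without diameter-free guarantees on general graphs. Wang et al. [12] show that $\Omega(m)$ total communication is necessary, which is a constant per agent.

**Round lower bounds.** Gao et al. [5] and Karpov and Zhang [7] prove $\Omega(\log T/\log\log T)$ bounds for gap-dependent regret. These count batches, or rounds in which all agents communicate together, so they do not bound how often one agent speaks when agents take turns. Our proof of Theorem 4 adapts the multi-scale change of measure of these works and the pyramid-shaped instances of [10]. Theorem 3 needs a different, spatial argument.

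**Shared randomness.** Balliu et al. [2] separate shared from private randomness for the running time of a specially constructed local graph problem.

## 2 Model and problem formulation

**Protocol.** We use the model of [1]. Each action $a\in\mathbb A=[A]$ has a reward distribution on $[0,1]$, with mean $\mu_a$ and gap $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$. In each timestep, every agent plays an action, observes an independent reward, may send messages to its neighbors, and then receives theirs.

Agents know the graph, although our algorithms use only a common rooted spanning tree, as in [1]. We assume $A\ge2$, $T\ge16$ and $m,A\le\mathrm{poly}(T)$. Logarithms are natural unless a base is shown.

**Regret.** The individual regret of agent $v$ is $\mathbb E\sum_{t\le T}\Delta_{a^v_t}$. An algorithm *has regret $R$* if this is at most $R$ for every agent and instance.

**Communication.** An agent *speaks* in a timestep if it sends at least one message, and *hears* if it receives at least one. An algorithm has *budget* $B$ if, almost surely on every instance, no agent speaks in more than $B$ timesteps. It has *expected budget* $B$ if each agent's count is at most $B$ in expectation on every instance.

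**Randomness.** With *private coins*, the agents' random strings are independent. This includes deterministic algorithms. With a *shared seed*, the agents also see a common random string that is independent of the instance. Like the spanning tree, it can be distributed before play.

## 3 Warm-up: a deterministic algorithm

We first describe the components common to both algorithms. They have integer parameters $h\ge1$ and $r\ge0$. Put
$$\lambda=4^r,\qquad L=\lceil\log_4T\rceil,\qquad \iota=\log(2mAT^2).$$
Let $w$ be the least power of $4$ with $w\ge\max\{\lambda,8\sqrt{A\lambda\iota}\}$, and let $w_\ell=4^\ell w$ for $\ell\ge-r$.

**Blocks.** The height of an agent is the number of vertices on a longest downward path from it. Joining every non-leaf to one child of maximum height partitions the tree into paths. Starting from its top, cut each path into *$\ell$-blocks* of exactly $w_\ell$ consecutive agents, and ignore the remainder. Any two blocks are nested or disjoint.

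Let $L'$ be the largest $\ell\in[L]$ such that the root has height at least $w_\ell$, or $0$ if there is none.

For $1\le\ell\le L'$, every agent of height at least $w_\ell$ lies in an $\ell$-block. So every agent $v$ has an ancestor in an $\ell$-block at distance less than $w_\ell$, where $v$ counts as its own ancestor. Let $Q_\ell(v)$ be the block of the closest such ancestor. The *territory* of $Q$ is $\{v:Q_\ell(v)=Q\}$. The territories partition the tree into subtrees of diameter less than $3w_\ell$.

**Estimation.** The procedure $\mathtt{Estimate}(C,U,\tau)$ is run by a subtree $C$ with $|C|\tau\ge A$, whose members are within distance $\tau$ of a leader. It has three steps of $\tau$ timesteps each.

1. The leader sends the action set $U$ through $C$.
2. Each member plays $\tau$ consecutive terms of one round robin on $U$, starting where the previous member's share ends.
3. The rewards are gathered at the leader, each member waiting for those farther out.

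Each member speaks at most twice. The leader obtains empirical means $\hat\mu_a$ and can form the sets
$$S_k=\{a\in U:\ \max_{a'\in U}\hat\mu_{a'}-\hat\mu_a\le4^{-k}/2\}.$$

**Phases.** Phase $\ell=1,\dots,L'$ lasts $6w_\ell$ timesteps. Each $\ell$-block contains a designated $(\ell-r)$-block, its *crew*. In the first half of the phase, the crew may run `Estimate` with $\tau=w_\ell$. In the second half, its leader may *announce* $S_\ell$ to the territory of the $\ell$-block, which makes each agent there speak at most once.

Every agent holds a set of actions, initially $\mathbb A$. At the end of a phase, it replaces this set by the one announced to it, if any. Phase $\ell$ is a *checkpoint* if $h$ divides $\ell$ or $\ell=L'$. At a checkpoint, every crew estimates and announces.

**Final stage.** If time remains after phase $L'$, then $L'<L$, so the root has height less than $w_{L'+1}$. Set
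$$t_0=\max\{A,w_{L'+1}\},\qquad t_{i+1}=\lceil t_i^{3/4}T^{1/4}\rceil.$$
Batch $i$ lasts $4t_i$ timesteps. The whole tree runs `Estimate` on the root's set with $\tau=t_i$. The root then announces to everyone the actions whose empirical mean is within $2\sqrt{A\iota/(mt_i)}$ of the best.

> **Algorithm 1: `Sparse-SE`.** Take $r=0$, so each block is its own crew, led by its top agent. Estimate and announce only at checkpoints, with $U$ the leader's current set. Then run the final stage. Outside step 2 of `Estimate`, each agent plays round robin on its current set.

**Theorem 1.** *For every $R\ge A\log T$ and every connected graph, `Sparse-SE` with $h=\lceil\frac14\log_4R\rceil$ has regret $O(\sqrt{AT\log T/m}+R)$ and budget $O(\log T/\log R+\log\log T)$.*

The proof rests on three lemmas, which we reuse in Section 5. For integers $\ell$, define
$$G_\ell=\{a:\Delta_a\le4^{-\ell}\},\qquad q_\ell=1-\frac{|G_{\ell+1}|}{|G_\ell|},\qquad \gamma_\ell=\sum_{j\ge\ell}4^{-j}q_j.$$
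A set $S$ is *$\ell$-accurate* if $G_{\ell+1}\subseteq S\subseteq G_\ell$. In particular, $\mathbb A$ is $\ell$-accurate for every $\ell\le0$.

The *good event* is that every call to `Estimate` has $|\hat\mu_a-\mu_a|\le\sqrt{A\iota/(|C|\tau)}$ for all $a\in U$.

**Lemma 1.** *The good event has probability at least $1-1/T$. On it, if a call in phase $\ell$ has $U\supseteq G_{k+1}$ for some $k\le\ell$, then $S_k$ is $k$-accurate.*

**Lemma 2.** *We have $\sum_\ell q_\ell\le\log A$ and $\sum_\ell4^\ell\gamma_\ell\le\frac43\log A$. Playing round robin on an $\ell$-accurate set for $\tau\ge A$ timesteps costs at most $2\tau\gamma_\ell$.*

**Lemma 3.** *In the final stage, each agent speaks $O(\log\log T)$ times. Suppose the good event holds and all agents enter the stage with $L'$-accurate sets. Then it costs each agent $O(\sqrt{AT\iota/m}+A+w)$.*

The lemmas and Theorem 1 are proved in Appendix A.

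## 4 The `Quiet-SE` algorithm and its guarantees

`Quiet-SE` places checkpoints much farther apart. Between them, small crews test each scale and stay silent unless the preferred action may have changed.

Take $r=\lceil\log_4L\rceil+1$. Then $r\ge2$, $L\le\lambda\le16L$ and $w=O(\sqrt A\log T)$. The seed determines the following, all independently:

- a uniformly random order on $\mathbb A$, whose first element in a set $S$ we denote by $\min S$;
- for each $\ell\in[L']$ and each $\ell$-block, a crew chosen uniformly among the $\lambda$ blocks of level $\ell-r$ inside it.

A block of level at most $0$ is led by its top agent. Every other block has the same leader as its crew. Given an integer parameter $b$, a block is *overloaded* if it is contained in more than $b$ crews, counting all phases. The seed determines which blocks are overloaded.

> **Algorithm 2: `Quiet-SE`.** In phase $\ell$, each $\ell$-block $Q$ proceeds as follows.
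>
> 1. If $Q$ is overloaded and $\ell$ is not a checkpoint, it does nothing.
> 2. Otherwise its crew runs `Estimate`. If $\ell\le r$, the input is $U=\mathbb A$. If $\ell>r$, it is the set $S_{\ell-r}$ that the leader computed in phase $\ell-r$. A leader that computed nothing then uses the set it held at the end of that phase.
> 3. At a checkpoint, the leader announces $S_\ell$. At other phases it announces $S_\ell$ exactly when $\min S_\ell\ne\min S_{\ell-2}$, both sets coming from the current call. Such an announcement is an *alarm*.
>
> An agent that has already sent or forwarded $3b$ alarms sends no more of them. Outside step 2 of `Estimate`, each agent plays the first element of its current set. The final stage follows phase $L'$.

**Theorem 2.** *With a shared seed, on every connected graph there is an algorithm with regret*
$$O\big(\sqrt{AT\log T/m}+A\log T\big)$$
*and budget $O(\sqrt{\log T})$. If $A\le\mathrm{polylog}\,T$, budget $O(\sqrt{\log T/\log\log T})$ suffices.*

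**Corollary 1.** *For $A=2$, on every connected graph there is a deterministic algorithm with budget $O(\sqrt{\log T})$ whose regret, averaged over the agents, is $O(\sqrt{T\log T/m}+\log T)$ on every instance.*

## 5 Individual regret analysis

Fix an agent $v$.

**The budget.** Let $\ell$ be the first non-checkpoint phase in which $v$ takes part in `Estimate`. Then $Q_\ell(v)$ is not overloaded. Every crew of a phase $\ell'\ge\ell+r$ that contains $v$ also contains $Q_\ell(v)$. So $v$ takes part in at most $b+r$ non-checkpoint calls. Adding alarms, checkpoints and the final stage, the budget is always
$$O(b+L/h+\log\log T).\tag{1}$$

**Accuracy.** Assume the good event from now on. Its complement adds at most $1$ to the regret.

By induction, the input of a call in phase $\ell$ is $k$-accurate for some $k\le\ell-r\le\ell-2$, so it contains $G_{\ell-1}$. By Lemma 1, the call's sets $S_\ell$ and $S_{\ell-2}$ are $\ell$-accurate and $(\ell-2)$-accurate. That is,
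$$G_{\ell+1}\subseteq S_\ell\subseteq G_\ell\subseteq G_{\ell-1}\subseteq S_{\ell-2}\subseteq G_{\ell-2}.\tag{2}$$

Checkpoint announcements always arrive, so every action played in phase $\ell$ has gap at most $4^{-(\ell-r-h)}$. Hence, whatever the seed, the phases together cost $v$ at most
$$6L\lambda4^hw.\tag{3}$$

**Silence synchronizes the agents.** Let $J=\{j:\min G_j\ne\min G_{j+1}\}$. Let $\mathcal N_v$ be the event that $|J|\le b$ and none of $Q_1(v),\dots,Q_{L'}(v)$ is overloaded.

**Lemma 4.** *On $\mathcal N_v$, the first element of the set held by $v$ after phase $\ell$ equals the first element of some $\ell$-accurate set. Its gap is at most $\sum_{j\in J,\,j\ge\ell}4^{-j}$.*

*Proof.* By (2), an alarm anywhere in phase $\ell$ implies that $J$ meets $\{\ell-2,\ell-1,\ell\}$. So at most $3b$ phases have alarms, and no alarm is dropped.

We prove the first claim by induction. It holds for $\ell=0$. In phase $\ell$, the block $Q_\ell(v)$ computes $S_\ell$, and if it announces we are done. Otherwise $\min S_\ell=\min S_{\ell-2}$. By induction, the first element of $v$'s set is $\min S'$ for some $(\ell-1)$-accurate $S'$. Although $S'$ may come from different data, (2) gives $S_\ell\subseteq S'\subseteq S_{\ell-2}$. Hence $\min S'=\min S_\ell$.

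For the second claim, let $S$ be $\ell$-accurate and suppose $a=\min S$ is suboptimal. Then $a\in G_j\setminus G_{j+1}$ for some $j\ge\ell$. Since $G_{j+1}\subseteq S$, the action $a$ precedes all of $G_{j+1}$. So $j\in J$, and $\Delta_a\le4^{-j}$. ∎

Let $I_\ell$ indicate that $v$ lies in a crew of phase $\ell$, so $\mathbb EI_\ell\le1/\lambda$. On $\mathcal N_v$, the input of that crew is $(\ell-r)$-accurate. Indeed, either $\ell\le r$, or the crew is $Q_{\ell-r}(v)$, which is not overloaded.

The phases with $w_\ell<A$ last $O(A)$ timesteps in total. We bound the others using Lemmas 2 and 4. On $\mathcal N_v$, the phases cost at most
$$O(A)+\sum_\ell6w_\ell\sum_{j\in J,\,j\ge\ell-1}4^{-j}+\sum_\ell2I_\ell w_\ell\gamma_{\ell-r}\ \le\ O(A)+32w|J|+2\sum_\ell I_\ell w_\ell\gamma_{\ell-r}.\tag{4}$$

**Bad seeds are rare.** The event $j\in J$ says that the first element of $G_j$ lies outside $G_{j+1}$. It has probability $q_j$. It is independent of the relative order of $G_{j+1}$, which determines the corresponding events for all larger $j$. So these events are independent, and $\mathbb E|J|\le\log A$.

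The number of crews containing a fixed block is also a sum of independent indicators, one per phase. Its mean is at most $L/\lambda\le1$.

By a union bound over $b$-subsets, a sum of independent indicators with mean $x$ reaches $b$ with probability at most $x^b/b!$. Therefore
$$\mathbb P(\mathcal N_v^c)\le\big(L+(\log A)^b\big)/b!.\tag{5}$$

**Combining the results.**

*Proof of Theorem 2.* By Lemma 2, the expectation of (4) is $O(A+w\log A)=O(A\log T)$. Lemma 3 covers the final stage. By (3) and (5), the event $\mathcal N_v^c$ contributes $O(w)$ provided that
$$L^2\,4^h\big(L+(\log A)^b\big)/b!=O(1).\tag{6}$$
We choose the parameters in three cases, using $b!\ge(b/e)^b$.

- If $\log A\le\sqrt L$, take $h=\lceil\sqrt L\rceil$ and $b=8h$. Then $\max\{1,\log A\}^b/b!\le e^{-8h}$, so (6) holds. The budget (1) is $O(\sqrt L)$.
- If $\log A>\sqrt L$, use Theorem 1 with $R=A\log T$ instead. Its budget is $O(\sqrt L)$.
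- If $A\le\mathrm{polylog}\,T$, take $h=\lceil\sqrt{L\log L}\rceil$ and $b=\lceil8\sqrt{L/\log L}\rceil$. For large $L$ we have $\max\{1,\log A\}^b/b!\le L^{-b/4}\le e^{-2\sqrt{L\log L}}$, so (6) holds. The budget is $O(\sqrt{L/\log L})$. ∎

*Proof of Corollary 1.* Use the parameters of the first case and fix any order on the two actions. Then $|J|\le1$ on every instance. By averaging, we can fix the crews so that at most a fraction $L/b!$ of the agents have an overloaded $Q_\ell(v)$. This choice does not depend on the instance. In each phase, at most a fraction $1/\lambda$ of the agents lie in crews. Now average (3) and (4) over the agents rather than over the seed. ∎

## 6 Lower bounds

In this section the graph is a path of $m\ge T$ agents, and $R\ge2$. The regret bound is needed only on Bernoulli instances. The constants in Theorems 3 and 4 are absolute, and their full proofs are in Appendix B.

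**Theorem 3.** *Suppose a private-coin algorithm has regret $R$.*

*(a) If it has budget $B$, then $B+1=\Omega(\log T/\log R)$, for every $A\ge2$.*

*(b) If it has expected budget $B$, then $B+1=\Omega\big(\min\{A,\ \log T/\log(AR\log T)\}\big)$.*

For (a), consider the instance in which all means are equal. Suppose that agents who have already spoken $j$ times are scattered along the path. If they all stay silent from now on, they cut the path into pieces too short to detect a small gap in time. So one of them must speak again, with probability $R^{-O(1)}$. Distant stretches of the path are independent, so this almost certainly happens somewhere in any interval that is $R^{O(1)}$ times longer. This last step is the one that fails with a shared seed.

For two actions, regret never exceeds $T\Delta$, so the gap-dependent guarantee of [1, Theorem 5] implies its minimax form. Part (a) therefore applies to that guarantee too.

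**Theorem 4.** *Suppose an algorithm with a shared seed has regret $R$.*

*(a) If it has expected budget $B$, then $B+1=\Omega\big(\min\{\log A,\ \log T/\log R\}\big)$.*

*(b) If it has budget $B$, then $B+1=\Omega\big(\min\{A,\ \log T/\log R,\ \sqrt{\log T/\log\log T}\}\big)$.*

In the instance for (a), a random half of the remaining actions is worse at each successive scale. An agent cannot predict which half, so at each scale it needs a new message with constant probability. There is room for $\log_2A$ halvings and about $\log T/\log R$ scales. When $R$ is polynomial in $A\log T$, the two balance at $\sqrt{\log T}$.

**Deriving Table 1.** At $m=T$, a diameter-free algorithm has $R=(A\log T)^{O(1)}$. For the first two rows, apply Theorem 3(b) with $A=\lceil\log T\rceil$ and Theorem 4(a) with $A=\lceil e^{\sqrt{\log T}}\rceil$. For the last row, apply Theorems 3(a) and 4(b). Theorems 1 and 2 give the matching upper bounds.

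## 7 Future work

Our upper bounds are in minimax form, and we have not determined the optimal budget for gap-dependent regret. With a shared seed, our bounds do not match when $A=o(\sqrt{\log T/\log\log T})$. We have also made no attempt to shorten the messages.

## Appendix A: Omitted proofs from Section 3

**Proof of Lemma 1.** Condition on the seed and on the history before a call. Each action of $U$ then receives a fixed number of fresh samples, at least $\lfloor|C|\tau/A\rfloor\ge|C|\tau/(2A)$. By Hoeffding's inequality, its estimate fails with probability at most $2e^{-\iota}$. There are at most $mT$ possible calls, so a union bound gives failure probability at most $1/T$.

In phase $\ell$ we have $|C|\tau=w_\ell^2/\lambda$, so each error is at most $4^{-\ell}/8\le4^{-k}/8$. Since $U$ contains an optimal action, each empirical gap is within $4^{-k}/4$ of the true gap. Thus $G_{k+1}\subseteq S_k\subseteq G_k$. ∎

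**Proof of Lemma 2.** The bounds $q_j\le\log(|G_j|/|G_{j+1}|)$ telescope to at most $\log A$. Exchanging the order of summation gives $\sum_\ell4^\ell\gamma_\ell=\frac43\sum_jq_j$.

Let $S$ be $\ell$-accurate. For each $j\ge\ell$, the fraction of $S$ lying in $G_j\setminus G_{j+1}$ is at most $q_j$. For $j>\ell$, this holds because $S\supseteq G_j$. For $j=\ell$, the fraction is $1-|G_{\ell+1}|/|S|\le q_\ell$. So the average gap in $S$ is at most $\gamma_\ell$. Round robin plays each action at most $\lceil\tau/|S|\rceil\le2\tau/|S|$ times. ∎

**Proof of Lemma 3.** Batch $i+1$ starts only if $4t_i\le T$, and then $t_{i+1}\ge\sqrt2\,t_i$. Also $\log(T/t_{i+1})\le\frac34\log(T/t_i)$. So there are $O(\log\log T)$ batches, and an agent speaks at most three times in each.

Batch $0$ costs at most $4t_04^{-L'}=O(A+w)$. Optimal actions are never removed, and the survivors of batch $i$ have gaps at most $4\sqrt{A\iota/(mt_i)}$. Hence batch $i+1$ costs at most
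$$32\sqrt{AT\iota/m}\,(t_i/T)^{1/4}.$$
These bounds grow geometrically, so their sum is $O(\sqrt{AT\iota/m})$. ∎

**Proof of Theorem 1.** There are at most $L/h+1$ checkpoints. Together with Lemma 3, this gives the budget.

On the good event, induction and Lemma 1 show that the sets announced at checkpoint $\ell$ are $\ell$-accurate. So every set played in phase $\ell$ is $k$-accurate for some $k\ge\ell-h$.

The phases with $w_\ell<A$ cost $O(A)$. Every other phase consists of six stretches of round robin of length $w_\ell$. By Lemma 2, these phases cost at most
$$\sum_\ell12w_\ell\gamma_{\ell-h}\le16\cdot4^hw\log A=O\big(R^{1/4}\cdot R^{1/2}\cdot\log R\big)=O(R).$$
Add Lemma 3, and $1$ for the complement of the good event. ∎

## Appendix B: Proofs of the lower bounds

### B.1 Definitions and change of measure

All instances are Bernoulli with means in $[1/4,1/2]$. Rewards are read from a table with an independent entry for each agent, timestep and action.

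We compare the *real run* with modified runs. These use the same coins and table, but delete some messages. We extend the algorithm arbitrarily to histories that cannot occur in a real run. In the real run, an agent's history through timestep $t$ depends only on the seed, if there is one, and on the coins and rewards of agents within distance $t$.

An event is *$N$-readable* if it can be decided by adaptively reading at most $N$ table entries. The procedure may freely use all coins and any auxiliary randomness.

**Lemma 5.** *If $\|\mu-\nu\|_\infty\le\Delta$ and $E$ is $N$-readable, then*
$$|\mathbb P_\mu(E)-\mathbb P_\nu(E)|\le2\Delta\sqrt N\qquad\text{and}\qquad\mathbb P_\nu(E)^2\le e^{6N\Delta^2}\,\mathbb P_\mu(E).$$

*Proof.* The $\chi^2$-divergence of one entry is at most $\Delta^2/(3/16)\le6\Delta^2$. So the likelihood ratio of the entries read has second moment at most $(1+6\Delta^2)^N$. Cauchy–Schwarz gives the second claim. The KL divergence is at most the logarithm of this second moment, so Pinsker's inequality gives the first. ∎

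### B.2 Proof of Theorem 3(a)

Let $\mathbb P_0$ denote the instance with all means $1/2$. Set
$$P=\lceil1000R\rceil^2,\qquad\delta=(100P)^{-2},\qquad k=\lceil450P^2\log(1/\delta)\rceil,\qquad K=9kP=R^{O(1)}.$$
We prove the following claim by induction on $j$. It implies $B\ge\lfloor\log T/\log K\rfloor$.

> **Claim.** If $K^j\le T$, then every interval of $K^j$ agents contains, with $\mathbb P_0$-probability at least $1-\delta$, an agent that speaks at least $j$ times in the first $K^j$ timesteps.

The case $j=0$ is trivial. Assume the claim for $j$, and let $K^{j+1}\le T$. Put
$$\ell=K^j,\qquad t=P\ell,\qquad\Delta=1/(50\ell\sqrt P).$$
Let $v$ be a middle agent of an interval of $9t$ agents. Divide the agents around $v$ into consecutive cells $C_i$ of $\ell$ agents each, for $|i|\le P+2$, with $v\in C_0$.

**The muted run.** Call an agent *tired* if it speaks at least $j$ times in the first $\ell$ timesteps. In the *muted run*, every message that a tired agent tries to send after timestep $\ell$ is deleted. For every agent $u$:

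> (†) If, in one of the two runs, no tired agent within distance $t$ of $u$ tries to speak during $(\ell,t]$, then $u$ has the same history through timestep $t$ in both runs.

Indeed, by induction on $s=\ell,\dots,t$, all agents within distance $t-s$ of $u$ have the same history through timestep $s$ in both runs.

Say that $C_i$ is *shielded* if both $C_{i-1}$ and $C_{i+1}$ contain a tired agent. We can decide this by simulating the first $\ell$ timesteps, using only the five cells $C_{i-2},\dots,C_{i+2}$. If $C_i$ is shielded, its muted history can then be continued using only the agents between the two tired ones.

Hence any event of the form "$C_i$ is shielded and its muted history through timestep $t$ has a given property" is $5\ell t$-readable. So is the event that a given cell has no tired agent. For such an event $E$, and any $\nu$ within $\Delta$ of the all-$1/2$ instance, Lemma 5 gives
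$$|\mathbb P_\nu(E)-\mathbb P_0(E)|\le0.1,\qquad\mathbb P_\nu(E)^2\le2\,\mathbb P_0(E).\tag{7}$$

**Under some alternative, a tired agent must speak.** The cell $C_0$ is shielded with $\mathbb P_0$-probability at least $1-2\delta$. So for $X=\{1\}$ or $X=\mathbb A\setminus\{1\}$, the following event has $\mathbb P_0$-probability at least $1/2-\delta$: the cell $C_0$ is shielded, and in the muted run $v$ plays from $X$ in at least half of the first $t$ timesteps.

Let $\nu$ lower the means of $X$ by $\Delta$. By (7), this event has $\nu$-probability at least $0.4-\delta$. In the real run under $\nu$, Markov's inequality shows that $v$ plays from $X$ that often with probability at most $2R/(t\Delta)\le0.1$. So the two runs differ at $v$ with probability at least $1/4$.

For $|i|\le P$, let $E_i$ be the event that $C_i$ is shielded and some tired agent of $C_i$ tries to speak during $(\ell,t]$ in the muted run. By (7) and the induction hypothesis, the $\nu$-probability that some cell with $|i|\le P+1$ has no tired agent is at most $3P\sqrt{2\delta}<0.05$. Applying (†) to $v$ gives
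$$\sum_{|i|\le P}\mathbb P_\nu(E_i)\ge0.2.$$
So some $i$ has $\mathbb P_\nu(E_i)\ge1/(15P)$. By (7), $\mathbb P_0(E_i)\ge1/(450P^2)$.

**Back to the real run.** On $E_i$, a tired agent $u$ within distance $2t$ of $v$ tries to speak during $(\ell,t]$ in the muted run. Then some tired agent within distance $t$ of $u$ speaks during $(\ell,t]$ in the real run. If none did, (†) would show that $u$ itself does, a contradiction.

Therefore, with $\mathbb P_0$-probability at least $1/(450P^2)$, some agent within distance $3t$ of $v$ speaks $j+1$ times by timestep $t$. This event depends only on agents within distance $4t$ of $v$.

An interval of $K^{j+1}=9kt$ agents splits into $k$ intervals of $9t$ agents. The coins are private, so the corresponding $k$ events are independent. All of them fail with probability at most $e^{-k/(450P^2)}\le\delta$. This proves the claim for $j+1$. ∎

### B.3 Proof of Theorem 3(b)

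Set $P=\lceil256AR\rceil^2$. We may assume $P\le\sqrt T/2$, since otherwise the claimed bound is a constant.

**Lemma 6.** *Let $v_0<\dots<v_{A+1}$ be agents with consecutive distances greater than $2s$, and with $v_{A+1}-v_0<\ell\le T/P$. Put $t=P\ell$ and $\Delta=1/(32\ell\sqrt P)$. Let $\mu\in[1/4+\Delta,1/2]^A$ have at least two means equal to $1/2$, and let $\mu^a$ be $\mu$ with action $a$ lowered by $\Delta$. Then for some $a$ and $i$,*
$$\mathbb P_{\mu^a}\big(v_i\text{ hears during }(s,t]\big)\ge1/20.$$

*Proof.* Let $p$ be the largest of these probabilities. Draw independent uniform times $\theta_1,\dots,\theta_A\in[t]$. For $i\in[A]$, consider the action of $v_i$ at time $\theta_i$ in two modified runs.

- $X_i$ is its action when all messages to $v_i$ after timestep $s$ are deleted.
- $Y_i$ is its action when all messages entering $[v_0,v_{A+1}]$ from outside after timestep $s$ are deleted.

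If $v_i$ hears nothing during $(s,t]$, then $X_i$ is its real action. If $v_0$ and $v_{A+1}$ hear nothing during $(s,t]$, then every $Y_i$ is the real action.

Let $Z=\{Y_1,\dots,Y_A\}$. Under $\mu^a$, action $a$ has gap at least $\Delta$, so
$$\mathbb P_{\mu^a}(a\in Z)\le2p+\frac{AR}{t\Delta}\le2p+\frac18.$$
The event $a\in Z$ is $2\ell t$-readable. By Lemma 5, $\mathbb P_{\mu^1}(a\in Z)\le2p+1/4$ for every $a$.

Now work under $\mu^1$. Let $\hat\pi$ be the empirical distribution of $X_1,\dots,X_A$, and let $\pi=\mathbb E\hat\pi$. The $X_i$ depend on disjoint sets of agents, so they are independent. Hence $\operatorname{Var}\hat\pi(a)\le\pi(a)/A$, and
$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi)\le\tfrac12\sum_a\sqrt{\pi(a)/A}\le\tfrac12.$$
Also $\mathbb P(X_i=Y_i)\ge1-3p$, so $\mathbb E\hat\pi(Z)\ge1-3p$. Therefore
$$\tfrac12-3p\le\mathbb E\,\pi(Z)=\sum_a\pi(a)\,\mathbb P(a\in Z)\le2p+\tfrac14,$$
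which gives $p\ge1/20$. ∎

We now apply the lemma at many scales, while keeping a common set of agents. We build instances $\mu^{(j)}$, times $s_j$, and nested sets $V_j$ whose agents are more than $2s_j$ apart. Start with all means equal to $1/2$, with $s_0=0$, and with $V_0$ the first $\lfloor\sqrt T\rfloor$ agents.

In step $j\le A-1$, split $V_{j-1}$ into consecutive groups of $A+2$ agents and discard the remainder. The distance between a group's extreme agents lies in $[\ell/2,\ell)$ for some power of two $\ell\le2\sqrt T$. Lemma 6, with $s=s_{j-1}$ and $\mu=\mu^{(j-1)}$, selects an action $a$ and an agent of the group.

Keep the groups with the most common pair $(\ell,a)$, denoted $(\ell_j,a_j)$. Among these, keep the first and then every $(4P+1)$-th. Let $V_j$ consist of their selected agents, and put
$$s_j=P\ell_j,\qquad\varepsilon_j=1/(32\ell_j\sqrt P).$$
Obtain $\mu^{(j)}$ by lowering $a_j$ by $\varepsilon_j$.

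Between two kept groups lie $4P$ groups of length at least $\ell_j/2$. So the agents of $V_j$ are more than $2s_j$ apart, and $\ell_{j+1}>2s_j$. In particular $\varepsilon_{j+1}\le\varepsilon_j/2$, so all means stay in the required range. At least two means equal $1/2$ before each step.

Each step shrinks the set by a factor of at most
$$M=4A^2(4P+1)\log_2(2\sqrt T)=(AR\log T)^{O(1)}.$$
So the construction runs for $n=\min\{A-1,\lfloor\log_M\lfloor\sqrt T\rfloor\rfloor\}$ steps, and $V_n$ contains some agent $v$.

Under $\mu^{(j)}$, agent $v$ hears during $(s_{j-1},s_j]$ with probability at least $1/20$. This event is $3s_j^2$-readable, and $\|\mu^{(n)}-\mu^{(j)}\|_\infty\le1/(32s_j\sqrt P)$. By Lemma 5, its probability under $\mu^{(n)}$ is at least $1/40$.

So on this single instance, $v$ hears in at least $n/40$ timesteps in expectation. It has at most two neighbors, hence $B\ge n/80$. ∎

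### B.4 Proof of Theorem 4

Fix an agent $v$, a number $\eta\in(0,1/8]$ and an integer $n\ge1$. Put
$$P=\lceil5R/\eta^2\rceil^2,\qquad s_j=P^j,\qquad\varepsilon_j=\frac{\eta}{5\sqrt{s_{j-1}s_j}},$$
and assume $P^n\le T$.

Draw a uniformly random chain $\mathbb A=\mathbb A_0\supset\mathbb A_1\supset\dots\supset\mathbb A_n\ne\emptyset$ with prescribed sizes, and write $\rho_j=1-|\mathbb A_j|/|\mathbb A_{j-1}|$. Actions in $\mathbb A_{j-1}\setminus\mathbb A_j$ have mean $1/2-\varepsilon_j$. Actions in $\mathbb A_n$ have mean $1/2$. The probabilities below include the draw of the chain.

Let $X_j$ be the action of $v$ at an independent uniform time in $[s_j]$, in the run where all messages to $v$ after timestep $s_{j-1}$ are deleted. Define
$$E_j=\{X_j\notin\mathbb A_j\},\qquad F_j=E_1\cap\dots\cap E_j,\qquad H_j=\{v\text{ hears during }(s_{j-1},s_j]\text{ in the real run}\}.$$
Outside $H_j$, the action $X_j$ is the real one. On $E_j$, its gap is at least $\varepsilon_j$. So the regret bound gives
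$$\mathbb P(E_j\setminus H_j)\le R/(s_j\varepsilon_j)\le\eta.\tag{8}$$

Fix $j$, and let $\tilde{\mathbb P}$ be the law obtained by raising all means in $\mathbb A_{j-1}$ to $1/2$. This changes each mean by at most $\varepsilon_j$. The actions $X_1,\dots,X_j$ are determined by reading at most
$$3s_{j-1}^2+\sum_{i\le j}s_i\le5s_{j-1}s_j$$
entries. Applying Lemma 5 conditionally on the chain, $\mathbb P$ and $\tilde{\mathbb P}$ differ by at most $\eta$ on each of $E_j$, $F_j$ and $F_{j-1}$.

Under $\tilde{\mathbb P}$, given $\mathbb A_0,\dots,\mathbb A_{j-1}$, the set $\mathbb A_j$ is uniform and independent of $X_1,\dots,X_j$. So it misses $X_j$ with conditional probability at least $\rho_j$. This gives
$$\mathbb P(E_j)\ge\rho_j-\eta,\qquad\mathbb P(F_j)\ge\rho_j\,\mathbb P(F_{j-1})-2\eta.\tag{9}$$

In both parts below, there is nothing to prove if the chosen $n$ is $0$.

**Part (a).** Take $\eta=1/8$ and $n=\min\{\lfloor\log_2A\rfloor,\lfloor\log_PT\rfloor\}$, with $|\mathbb A_j|=2^{n-j}$ for $j\ge1$. Then $\rho_j\ge1/2$, so (8) and (9) give $\mathbb P(H_j)\ge1/4$. For some chain, $v$ therefore hears in at least $n/4$ timesteps in expectation. Hence $B\ge n/8$.

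**Part (b).** For $n\le A-1$, take $|\mathbb A_j|=n+1-j$ for $j\ge1$, and $\eta=1/(4n\,(n+1)!)$. Then $\prod_j\rho_j\ge1/(n+1)!$. By (8) and (9),
$$\mathbb P(H_1\cap\dots\cap H_n)\ge\mathbb P(F_n)-n\eta\ge\frac1{(n+1)!}-3n\eta>0.$$
So on some instance, $v$ hears in $n$ timesteps with positive probability. Hence $B\ge n/2$.

Here $\log P=O(\log R+n\log(n+1))$. The condition $P^n\le T$ therefore holds for
$$n=\Big\lfloor c\min\big\{A,\ \log T/\log R,\ \sqrt{\log T/\log\log T}\big\}\Big\rfloor,$$
where $c>0$ is a sufficiently small absolute constant. ∎
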